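# Squared Gradient Differences Cannot Adapt to Curvature under Gaussian Noise and O(1/√t) Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The AGD optimizer builds its preconditioning matrix from squared differences of successive averaged gradients, with the aim of capturing the Hessian. We ask how much curvature any preconditioner built from these squares can exploit. We work on a box, with additive isotropic Gaussian gradient noise, and allow every measurable step rule that is independent of the horizon.

First, we bound the statistical distance between the observed squares and those produced by pure noise. If the steps are at most $\alpha t^{-p}$ with $p>1/2$, the two laws are equivalent for every smooth objective, so even an infinite run does not identify the Hessian. The threshold $1/2$ is sharp.

Second, we prove a regret lower bound for rules with steps $O(t^{-1/2})$. Suppose that such a rule has regret $O(T^a)$, $0<a<1/2$, on a single smooth strongly convex objective with an interior minimizer. Then its worst-case regret on linear objectives is $\Omega(T^{1-a}/\log^5T)$. A fixed schedule attains the same exponents, and a rule that also reads the signs of the differences can beat them. In this model, a redesign of AGD's preconditioner from the same squares cannot keep the $\sqrt T$ rate and gain more than logarithmic factors from curvature.

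## 1 Introduction

Consider minimizing a smooth function $f$ over $\mathcal W=[-1,1]^n$ from stochastic gradients

$$g_t=\nabla f(w_t)+\zeta_t,\qquad \zeta_1,\zeta_2,\dots\ \text{i.i.d. }\mathcal N(0,I). \tag{1}$$

Any other positive noise level reduces to (1) by rescaling. Many optimizers take the form

$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\alpha_tB_t^{-1}m_t\big),$$

where $m_t$ is a moving average of the gradients and $B_t$ is a diagonal preconditioning matrix.

In the AGD optimizer of Yue et al. [13], $B_t$ is computed from the entrywise squares of $s_t=m_t-m_{t-1}$, and an auto-switch keeps $B_t\succeq\delta I$. The motivation is that a difference of gradients approximates a Hessian-vector product. With $\alpha_t=\alpha/\sqrt t$, and under boundedness, monotonicity and momentum conditions, Yue et al. prove regret $O(\sqrt T)$ on convex problems.

This is also the rate of stochastic gradient descent (SGD). Hessian information should give more on curved problems, where logarithmic regret is possible. One might therefore hope to improve the guarantee by processing the squares $s_t^2$ more carefully. We show that under (1) this cannot improve the exponent. Table 1 summarizes the trade-off.

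**Table 1.** Regret of rules with steps $O(t^{-1/2})$, for $0<a<1/2$. The function $f$ is smooth and strongly convex with an interior minimizer. The rule may be tailored to $f$.

| The rule reads | Regret on $f$ | Worst expected regret on linear objectives |
|---|---|---|
| nothing (Proposition 1) | $O(T^a)$ in expectation | $O(T^{1-a})$ is attained |
| $s_1^2,\dots,s_t^2$ (Theorem 2) | $O(T^a)$ with positive probability | $\Omega(T^{1-a}/\log^5T)$ is forced |
| $s_1,\dots,s_t$ (Proposition 1) | $O(T^a)$ with probability $\ge0.99$ | $O(T^{1/2+a})$ is attained |

Our contributions are the following.

- We prove an information bound for the whole sequence of squared differences (Theorem 1). Up to logarithms, it is governed by $\sum_t\|\nabla f(w_t)-\nabla f(w_{t-1})\|^2$. For signed differences the corresponding quantity is $\sum_t\|\nabla f(w_t)\|^2$.
- We deduce the regret lower bound in Table 1 (Theorem 2). It allows any momentum parameter in $[0,1)$, unlimited memory, coupling between coordinates and non-monotone preconditioners.
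- We show that the exponents are sharp, and that the obstruction comes from discarding the signs (Proposition 1).

### Notation

Products, squares and absolute values of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\Pi_{\mathcal W}$ for the projection onto $\mathcal W$. A function is *smooth* if its gradient is Lipschitz on $\mathcal W$. Total variation distance and relative entropy are denoted by TV and KL. We set

$$\mathrm{Reg}_T(f)=\sum_{t=1}^T\Big(f(w_t)-\min_{\mathcal W}f\Big),\qquad \mathrm{Lin}_T=\sup_{\|v\|\le1}\mathbf E\,\mathrm{Reg}_T(\langle v,\cdot\rangle).$$

Positive constants $c,C$ may change from line to line. In a statement about sample paths, the constant in $O(\cdot)$ may be random.

## 2 Related work

Gradient differences also drive AdaBelief [14], the universal methods of Rodomanov et al. [8] and AdaGrad-Diff [2]. The last two works prove adaptation to smoothness, whereas our question concerns strong convexity. For bounded gradients, MetaGrad [10] simultaneously achieves regret $O(\sqrt{T\log\log T})$ on convex losses and $O(n\log T)$ on strongly convex ones. Lower bounds for adaptive methods, such as those in [2, 11, 12], concern particular update formulas or methods with prescribed limits on their steps. Proposition 1 shows that ours does not follow from a limit on the steps alone.

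The closest earlier result we know is due to Pesme et al. [6]. They study Pflug's statistic, the running average of $\langle g_t,g_{t-1}\rangle$, which is the cross term of a squared gradient difference. For SGD with constant step $\eta$ on a quadratic, they show that its sign is uninformative for $O(\eta^{-b})$ steps whenever $b<2$. We find the same scale for every statistic of the squared differences, with momentum and adaptive steps. Kunstner et al. [4] and Staib et al. [9] argue that second-moment preconditioners reflect noise more than curvature.

Our equivalence result is in the spirit of Kakutani's theorem [3], but the observations here are dependent and are noiseless functions of a hidden chain. Filters with noiseless observations need not forget their initial state [7], so we prove the forgetting property that we need directly. Our coupling borrows the idea of reflection from Lindvall and Rogers [5].

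## 3 Algorithm

### 3.1 Details of the optimizer class

Fix $\beta\in[0,1)$ and deterministic momentum coefficients with $\beta-\beta^t\le\beta_t\le\beta$. A *rule* is a sequence of measurable maps $\Phi_t$ with values in $[0,\infty)^n$. The same rule is used for all horizons.

> **Algorithm 1** (Preconditioning by squared gradient differences)
>
> **Input:** a rule $(\Phi_t)$ and $w_1\in\mathcal W$. Set $m_0=0$. For $t=1,2,\dots$:
>
> 1. $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$
> 2. $s_t=m_t-m_{t-1}$ and $y_t=|s_t|$
> 3. $\eta_t=\Phi_t(y_1,\dots,y_t)$
> 4. $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_tm_t)$

The step $\eta_t$ is the diagonal of $\alpha_tB_t^{-1}$. Only the preconditioner is restricted to the squares. The direction $m_t$ keeps its signs.

### 3.2 Comparison with existing optimizers

**AGD.** With $\beta_t=\beta(1-\beta^{t-1})/(1-\beta^t)$, the vector $m_t$ is the bias-corrected momentum. Projected AGD is the rule $\eta_t=\alpha_t/\max(\hat b_t,\delta)$, where $\hat b_t^2$ is a bias-corrected moving average of $y_t^2$. Its AMSGrad variant is also a rule. Both satisfy $\|\eta_t\|_\infty\le\alpha_t/\delta$.

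**AdaBelief.** Take $\beta_t=\beta$. Then $g_t-m_t=\beta s_t/(1-\beta)$, and the bias corrections can be absorbed into $\eta_t$. With a positive stabilizer and $\alpha_t=\alpha/\sqrt t$, the steps are $O(t^{-1/2})$.

**AdaGrad-Diff.** Take $\beta=0$ and $\eta_t=\alpha/\big(\epsilon+(\sum_{q\le t}y_q^2)^{1/2}\big)$. Given the past, each entry of $y_t$ exceeds $1/2$ with probability at least $1/2$. Hence the steps are $O(t^{-1/2})$ almost surely.

## 4 Theoretical analysis

Once the rule is fixed, all quantities in Algorithm 1 are functions of the sequence $(g_t)$. Let

$$\mathcal F_k=\sigma(g_1,\dots,g_k),\qquad\mathcal G_k=\sigma(\mathcal F_k,y_1,y_2,\dots).$$

Thus $\mathcal G_0$ contains everything that the preconditioner ever sees.

A *drift* is a sequence of $\mathcal F_{t-1}$-measurable vectors $\mu_t$ with $\|\mu_t\|_\infty\le G$ for some constant $G$. We put $\mu_0=0$. Let $P_\mu$ be the law under which the vectors $g_t-\mu_t$ are i.i.d. $\mathcal N(0,I)$. We write $P_f$ for the drift $\nabla f(w_t)$ and $Q$ for the zero drift. The drift frozen at time $k$ is $\mu^k_t=\mu_{\min(t,k)}$, so $P_{\mu^0}=Q$.

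**Theorem 1.** *(Information in squared differences) There is a constant $C=C(\beta,G)$ such that, for every drift $\mu$ bounded by $G$, every $k\ge0$ and every $\gamma\in(0,1/2]$,*

$$\sup_{A\in\mathcal G_k}|P_\mu(A)-P_{\mu^k}(A)|\le\gamma+C\Big(\sum_{t>k}\log^2\frac{nt}\gamma\;\mathbf E_\mu\|\mu_t-\mu_{t-1}\|^2\Big)^{1/2}.$$

The proof is in Appendix A. For comparison, the signed differences determine all the gradients, so their relative entropy to pure noise is $\frac12\sum_t\mathbf E_\mu\|\mu_t\|^2$. Theorem 1 has the following consequences.

**Corollary 1.**

*(a) If $A\in\mathcal G_0$ and $Q(A)=0$, then for every drift $\mu$,*
$$P_\mu\Big(A\cap\Big\{\sum_t\log^2(t+1)\|\mu_t-\mu_{t-1}\|^2<\infty\Big\}\Big)=0.$$

*(b) Suppose that $\|\eta_t\|_\infty\le\alpha_t$ on every path, for a deterministic sequence with $\sum_t\alpha_t^2\log^2t<\infty$. Then $P_f$ and $Q$ have the same null sets in $\mathcal G_0$, for every smooth $f$. In particular, no estimator based on $(y_t)$ is consistent for the Hessians of two quadratics with different Hessians.*

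*(c) Fix $n$ and $\alpha$, and suppose that $\|\eta_t\|_\infty\le\alpha/\sqrt t$ on every path. Consider a test based on $y_1,\dots,y_T$ that distinguishes $f(w)=\frac12w^\top Hw$ from $f=0$ with both error probabilities at most $1/4$. Then $\log T=\Omega(\|H\|^{-2/3})$ as $\|H\|\to0$.*

The proof is in Appendix B. We now turn to regret.

**Theorem 2.** *(Regret lower bound) Suppose that the following assumptions hold.*

1. *The function $f$ is smooth and strongly convex, and its minimizer $w^*$ lies in the interior of $\mathcal W$.*
2. *The function $R$ is positive and nondecreasing, and $\log^3T\le R(T)\le\sqrt T/\log^9T$ for large $T$.*
3. *With positive $P_f$-probability, Algorithm 1 satisfies both $\|\eta_t\|_\infty=O(t^{-1/2})$ and $\mathrm{Reg}_T(f)=O(R(T))$.*

*Then there is $c>0$, independent of $T$, such that for all large $T$ the same algorithm has*

$$\mathrm{Lin}_T\ge\frac{c\,T}{R(2T)\log^5T}.$$

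The proof is in Appendix C. The hard instance at each horizon is a fixed linear function with i.i.d. noise, so no adversarial change of losses is involved.

**Corollary 2.** *Let $f$ satisfy assumption 1, and let $\|\eta_t\|_\infty=O(t^{-1/2})$ hold $P_f$-almost surely.*

*(a) If $\mathrm{Lin}_T=O(\sqrt T)$, then $\limsup_T\mathrm{Reg}_T(f)\log^9T/\sqrt T=\infty$ almost surely.*

*(b) If $\mathbf E\,\mathrm{Reg}_T(f)=O(T^a)$ with $0\le a<1/2$, and $\mathrm{Lin}_T=O(T^b)$, then $a+b\ge1$.*

The proof is in Appendix D. The next result, proved in Appendix E, shows that the exponents cannot be improved.

**Proposition 1.** *(Sharpness) In parts (a) and (b), let $f$ satisfy assumption 1 and let $0<a\le1/2$.*

*(a) The schedule $\eta_t=t^{a-1}$ has $\mathbf E\,\mathrm{Reg}_T(f)=O(T^a)$ and $\mathrm{Lin}_T=O(T^{1-a})$.*

*(b) There are steps $\eta_t\le t^{-1/2}$, computed from the signed differences $s_1,\dots,s_t$, such that $\mathrm{Reg}_T(f)=O(T^a)$ with probability at least $0.99$ and $\mathrm{Lin}_T=O(T^{1/2+a})$.*

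*(c) Let $n=1$, $f(w)=Hw^2/2$ with $H\ge0$, and $\eta_t=t^{-1/2}$. Then, in probability,*
$$\frac1{\log T}\sum_{t\le T}\frac{y_t^2-\mathbf E_Qy_t^2}{\sqrt t}\longrightarrow2\Big(\frac{1-\beta}{1+\beta}\Big)^2H.$$

For $a<1/4$, part (b) violates the conclusion of Theorem 2, so the loss of the signs is essential. Part (c) shows that Corollary 1(b) fails at $\alpha_t=t^{-1/2}$. The schedule analyzed in [13] thus has exactly the critical exponent.

## 5 Conclusion

Under additive Gaussian noise and with steps $O(t^{-1/2})$, arbitrary processing of squared gradient differences gives the same trade-off between regret exponents as a fixed schedule. We have not optimized the logarithmic factors.

Our noise model differs from the bounded-gradient model of [13]. We do not treat noiseless gradients, noise whose covariance itself reveals the Hessian, or preconditioners that use full outer products. The regret bound also does not cover larger steps or rules tuned to the horizon.

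# Appendix

We use two standard Gaussian facts throughout.

**(G1)** Under any drift, each entry of $m_t$ is the sum of a variable bounded by $G$ and a centered Gaussian of variance at most 1. Hence its moments are bounded uniformly in $t$. For fixed $n$, we also have $\mathbf E\max_{t\le T}\|m_t\|^2=O(\log T)$, and $\|m_t\|^2=O(\log t)$ almost surely.

**(G2)** For two drifts, $\mathrm{KL}(P_\mu\|P_\nu)=\frac12\mathbf E_\mu\sum_t\|\mu_t-\nu_t\|^2$. If $\sum_t\|\mu_t-\nu_t\|^2\le A$ on every path, then the laws are equivalent and $\mathbf E_\nu(dP_\mu/dP_\nu)^2\le e^A$.

## A Proof of Theorem 1

In this appendix, constants depend only on $\beta$ and $G$. Consider the scalar chain

$$u_t=\beta u_{t-1}+(1-\beta)\zeta_t. \tag{2}$$

Its stationary law is $\mathcal N(0,\kappa^2)$, where $\kappa^2=(1-\beta)/(1+\beta)$.

We first show that an observer of the absolute increments of (2) forgets the sign of the state. This lets us approximately reflect the endpoint of a path without changing the observations. Repeated reflections then cancel a slowly varying drift.

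**Lemma 1.** *There are $C$ and $\rho<1$ such that, for the stationary chain (2), every odd square-integrable $h$ and every $\ell\ge1$,*

$$\mathbf E\Big|\mathbf E\big[h(u_\ell)\,\big|\,u_0,|u_1-u_0|,\dots,|u_\ell-u_{\ell-1}|\big]\Big|\le C\rho^\ell\big(\mathbf Eh(u_0)^2\big)^{1/2}.$$

*Proof.* Rescale the chain so that its stationary density is the standard normal density $\varphi$. Its transition density $p(x,\cdot)$ is then that of $\mathcal N(\beta x,1-\beta^2)$. In this proof, norms are in $L^2(\varphi)$ unless indicated. For $y>0$, put

$$A_yh(x)=\sum_\pm p(x,x\pm y)h(x\pm y),\qquad J(h)=\int_0^\infty\|A_yh\|\,dy.$$

Each $A_y$ preserves oddness. By Bayes' formula, the left side of the lemma equals

$$\int_{(0,\infty)^\ell}\|A_{y_1}\cdots A_{y_\ell}h\|_{L^1(\varphi)}\,dy_1\cdots dy_\ell.$$

It therefore suffices to prove that the integrated $L^2$ norm contracts on odd functions in one or two steps.

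Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Put $\omega=(1+\beta^2)/(1-\beta^2)$, and assume that $b:=\omega-1/v>0$. By Cauchy–Schwarz,

$$J(h)^2\le\int_0^\infty\frac{\|A_yh\|^2}{2\varphi_v(y)}\,dy=I_1+I_2,$$

where, with both integrals taken over $\mathbb R^2$,

$$I_1=\frac12\iint\frac{\varphi(x)p(x,x+y)^2h(x+y)^2}{\varphi_v(y)}\,dx\,dy,$$

$$I_2=\frac12\iint\frac{\varphi(x)p(x,x+y)p(x,x-y)h(x+y)h(x-y)}{\varphi_v(y)}\,dx\,dy.$$

For $I_1$, substitute $u=x+y$. Use the reversibility relation $\varphi(x)p(x,u)=\varphi(u)p(u,x)$ and the identity

$$p(x,u)p(u,x)=\frac{\exp\big(-\kappa^2(u+x)^2/4-(u-x)^2/(4\kappa^2)\big)}{2\pi(1-\beta^2)}.$$

Integrating over $y$ gives

$$I_1=d_0\int e^{-\kappa^2(1-\kappa^2/(2b))u^2}h(u)^2\varphi(u)\,du,\qquad d_0=\frac{\sqrt{v/b}}{2(1-\beta^2)}. \tag{3}$$

For $I_2$, substitute $u=x+y$ and $u'=x-y$. Then $I_2$ is the quadratic form, evaluated at $h\sqrt\varphi\in L^2(\mathbb R)$, of the kernel

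$$d_0\sqrt{\frac b{8\pi}}\exp\Big(-\frac{\kappa^2}4(u+u')^2-\frac b8(u-u')^2\Big).$$

Mehler's formula says that, for $A,B>0$, the kernel $e^{-A(u+u')^2-B(u-u')^2}$ has an orthonormal eigenbasis of scaled Hermite functions. The $j$-th one, $j\ge0$, has parity $(-1)^j$ and eigenvalue $\sqrt{\pi/B}\,(1-\theta)^j/(1+\theta)^{j+1}$, where $\theta=\sqrt{A/B}$. Since $h$ is odd,

$$I_2\le d_0\frac{(1-\theta)_+}{(1+\theta)^2}\|h\|^2,\qquad\theta=\kappa\sqrt{2/b}. \tag{4}$$

*Case $\beta>0$.* Take $v=2/\omega$. Then $2b=\omega\ge\kappa^2$, $d_0=1/(1+\beta^2)$, and $\theta=2(1-\beta)/\sqrt{1+\beta^2}\ge\sqrt2(1-\beta)$. If $\theta<1$, then

$$\beta(1+\theta)\ge(1-\theta/\sqrt2)(1+\theta)>1-\theta/2>\sqrt{1-\theta}.$$

So in all cases $(1-\theta)_+/(1+\theta)^2<\beta^2$. By (3) and (4), $J(h)\le\rho\|h\|$ for some $\rho<1$.

*Case $\beta=0$.* For $v=2+\tau$ with $\tau\ge0$, we have $\theta>1$. Hence

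$$J(h)^2\le\frac{2+\tau}{2\sqrt{1+\tau}}\int e^{-\tau u^2/(2+2\tau)}h(u)^2\varphi(u)\,du.$$

Taking $\tau=0$ gives $J(h)\le\|h\|$. Call $h$ *spread* if $\|h\mathbf 1_{|u|>1/4}\|\ge\|h\|/10$. The prefactor above is $1+O(\tau^2)$. For spread $h$ and $\tau\le1$, the integral is at most $(1-c\tau)\|h\|^2$. A small fixed $\tau$ therefore gives $J(h)\le\rho_1\|h\|$ for all spread odd $h$, with $\rho_1<1$.

Now let $\|h\|=1$, with $h$ not spread. Put $h_0=h\mathbf 1_{|u|\le1/4}$, so that $\|h_0\|^2\ge0.99$. For $1/2<y<3/4$, the two terms of $A_yh_0$ have disjoint supports, both contained in $\{|x|>1/4\}$. Thus

$$\|A_yh_0\|^2\ge2\varphi(1)\varphi(1/4)\|h_0\|^2\ge0.42^2.$$

Also $\|A_y\|\le2\varphi(0)\le0.8$. It follows that $\|\mathbf 1_{|x|>1/4}A_yh\|\ge0.34$, so $A_yh$ is spread. Consequently,

$$\int_0^\infty J(A_yh)\,dy\le J(h)-\frac{0.34(1-\rho_1)}4\le1-\frac{1-\rho_1}{12}.$$

For spread $h$ of norm 1, the same integral is at most $J(h)\le\rho_1$. This proves contraction in two steps. ∎

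**Lemma 2.** *There are $C$ and $\rho<1$ such that, for every $\ell\ge1$, there is a randomized map $u\mapsto u'$ on paths $(u_0,\dots,u_\ell)$ with the following properties. It preserves $u_0$ and all absolute increments. If $u$ follows (2) from any starting point $x$, then $u'$ has the same law as $u$, and*

$$P\big(|u_\ell+u'_\ell|>\rho^\ell\big)\le C(1+|x|)\rho^\ell.$$

*Proof.* Keep the path up to time $i=\lfloor\ell/2\rfloor$. Given $u_i$ and the later absolute increments, there are finitely many continuations. Their conditional probabilities under (2) do not depend on $x$.

Order these continuations by endpoint, and assign them consecutive subintervals of $[0,1]$ whose lengths are their probabilities. Draw $U$ uniformly from the interval of $u$, and let $u'$ be the continuation whose interval contains $1-U$. This map preserves the conditional law.

Let $\pi$ be the conditional law of $u_\ell$. Both $u_\ell$ and $-u'_\ell$ are nondecreasing functions of $U$. Hence the conditional mean of $|u_\ell+u'_\ell|$ is the $L^1$ distance between their distribution functions, namely

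$$2\int_0^\infty|\pi(h_z)|\,dz,\qquad h_z(u)=\mathbf 1_{u>z}-\mathbf 1_{u<-z}.$$

The functions $h_z$ are odd, and their stationary $L^2$ norms are integrable in $z$. If $u_i$ is stationary, Lemma 1 gives $\mathbf E|u_\ell+u'_\ell|\le Ce^{-c\ell}$. From the starting point $x$, the Gaussian law of $u_i$ is within $C(1+|x|)e^{-c\ell}$ of the stationary law in TV. Markov's inequality completes the proof, with $\rho=e^{-c/2}$. ∎

We now prove Theorem 1, with $\rho$ taken from Lemma 2.

**Step 1: blocks.** For a large constant $C_0$, define

$$t_0=k,\qquad\ell_j=\Big\lceil C_0\log\frac{n(t_j+2)}\gamma\Big\rceil,\qquad t_{j+1}=t_j+\ell_j.$$

Block $j$ is $I_j=(t_j,t_{j+1}]$. Put

$$D_j=\sum_{t\in I_j}\|\mu_t-\mu_{t-1}\|,\qquad V=\sum_{j\ge0}\ell_{j+1}^2\sum_{t\in I_j}\|\mu_t-\mu_{t-1}\|^2.$$

By Cauchy–Schwarz, $\sum_j\ell_{j+1}D_j^2\le V$.

We have $\ell_j\le\ell_{j+1}\le\ell_j+C_0\log(1+\ell_j)+1\le3\ell_j^2$. The $t_j$ are distinct integers. So for any given constant $C_1$ we can choose $C_0$, uniformly in $n,k,\gamma$, such that

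$$\sum_jn\ell_{j+1}\rho^{2\ell_j}\le\gamma^2,\qquad C_1\sum_j\sqrt{n\rho^{\ell_j}}\le\gamma. \tag{5}$$

Once $C_0$ is fixed, $\ell_{j+1}\le C\log(nt/\gamma)$ for $t\in I_j$. It thus suffices to bound the distance in the theorem by $5\gamma+3\sqrt{\mathbf EV}$, and then to replace $\gamma$ by $\gamma/5$.

**Step 2: reductions.** First, freeze the drift just before the partial sums of $V$ would exceed 1. The result is again a drift. Using the same noise for both processes shows that this changes the law by at most $P_\mu(V>1)\le\sqrt{\mathbf EV}$ in TV, and does not increase $\mathbf EV$. We may now assume that $V\le1$ on every path.

Next, regard $P_\mu$ and $P_{\mu^k}$ as laws of the path $(m_t)$, and the drifts as functions of that path. In both laws, replace $\beta_t$ by $\beta$ for $t>t_1$. The relative entropy between the old and new Gaussian transitions is at most $C\beta^{2t}(n+\|m_{t-1}\|^2)$. By (G1) and Pinsker's inequality, each law changes by at most $\gamma^2$ in TV if $C_0$ is large. Since $V\le1$, its mean changes by at most $\gamma^2$.

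Finally, work conditionally on $\mathcal F_k$, and subtract $\mu_k$ from $m_t$ and $\mu_t$ for all $t\ge k$. The increments after time $k$ are unchanged. Now $\mu_k=0$, and the reference law $P_{\mu^k}$ has zero drift after time $k$.

**Step 3: the coupling.** From $m\sim P_\mu$ we construct a path $m'$. Set $m'=m$ up to time $t_1$. For $j\ge1$, define

$$\iota_j(x)=m'_{t_j}+(-1)^{j-1}(x-m_{t_j}),\qquad e_j=\iota_j(\mu_{t_j}),$$

and let $u_t=\iota_j(m_t)$ for $t_j\le t\le t_{j+1}$. Apply Lemma 2 independently to each coordinate of $u-e_j/2$, and add $e_j/2$ back. The resulting path is $m'$ on block $j$.

The reflection error is $r_j=m'_{t_{j+1}}+u_{t_{j+1}}-e_j$, and we put $r_0=0$. Block $j$ *fails* if $\|r_j\|_\infty>\rho^{\ell_j}$. After the first failure, we abandon the construction and continue $m'$ with zero drift and fresh noise. If no block fails, $m$ and $m'$ have the same absolute increments at all times.

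The definitions give $\iota_{j+1}(x)=e_j+r_j-\iota_j(x)$. Hence $e_{j+1}=r_j+\iota_j(\mu_{t_j})-\iota_j(\mu_{t_{j+1}})$. Since also $e_1=\mu_{t_1}$, we obtain

$$\|e_j\|\le\|r_{j-1}\|+D_{j-1}\qquad(j\ge1). \tag{6}$$

In other words, each reflection cancels the drift accumulated before its block.

**Step 4: failures are rare.** Condition on the history $\mathcal H_j$ of both paths up to time $t_j$, and suppose that no failure has occurred. Let $\Lambda$ be the conditional law of $u$. Under $\Lambda$,

$$u_t=\beta u_{t-1}+(1-\beta)\big(\iota_j(\mu_t)\pm\zeta_t\big).$$

Let $\Lambda_z$ be the law with the same starting point and constant drift $z$. By (5), (6) and $V\le1$, we have $\sqrt{\ell_j}\|e_j\|\le2$ and

$$\sum_{t\in I_j}\|\iota_j(\mu_t)-e_j/2\|^2\le\ell_j\big(\|e_j\|/2+D_j\big)^2\le4. \tag{7}$$

Lemma 2 bounds the failure probability under $\Lambda_{e_j/2}$. By (G2) and Cauchy–Schwarz, the failure probability under $\Lambda$ is at most

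$$\exp(2)\Big(C\rho^{\ell_j}\sum_{i=1}^n(1+|x_i|)\Big)^{1/2},\qquad x=m'_{t_j}-e_j/2=\pm(m_{t_j}-\mu_{t_j})+e_j/2.$$

By (G1) and Jensen's inequality, block $j$ is the first to fail with probability at most $C_1\sqrt{n\rho^{\ell_j}}$, where $C_1$ does not depend on $C_0$. By (5), the probability of any failure is at most $\gamma$.

**Step 5: $m'$ is close to the reference law.** Under the same conditioning, let $\Lambda'$ be the law of $m'$ on block $j$, and put $z=e_j/2$. The randomized map preserves $\Lambda_z$. Data processing therefore gives $\mathrm{KL}(\Lambda'\|\Lambda_z)\le\mathrm{KL}(\Lambda\|\Lambda_z)$.

Apply the entropy inequality $\mathbf E_{\Lambda'}F\le\mathrm{KL}(\Lambda'\|\Lambda_z)+\log\mathbf E_{\Lambda_z}e^F$ to $F=\log(d\Lambda_z/d\Lambda_0)$. With (G2) and (7), this gives

$$\begin{aligned}\mathrm{KL}(\Lambda'\|\Lambda_0)&=\mathrm{KL}(\Lambda'\|\Lambda_z)+\mathbf E_{\Lambda'}F\\&\le2\,\mathrm{KL}(\Lambda\|\Lambda_z)+\ell_j\|z\|^2\\&\le\ell_j\,\mathbf E\big[\|e_j\|^2+2D_j^2\,\big|\,\mathcal H_j\big].\end{aligned}$$

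Block 0 contributes at most $\frac12\ell_0\mathbf ED_0^2$, and blocks after a failure contribute nothing.

The law $\Lambda_0$ depends on $\mathcal H_j$ only through $m'_{t_j}$. By convexity, conditioning only on $\mathcal F_k$ and the past of $m'$ cannot increase the expected relative entropy. The chain rule, (5) and (6) then bound the relative entropy of $m'$ to the reference law by $2\gamma^2+4\mathbf EV$.

Pinsker's inequality gives distance at most $\gamma+\sqrt{2\mathbf EV}$. Adding the errors from Steps 2 and 4 gives at most $5\gamma+3\sqrt{\mathbf EV}$ on $\mathcal G_k$, in terms of the original $V$. ∎

## B Proof of Corollary 1

**(a)** Freeze the drift just before the weighted sum would exceed $M$. This does not change the law on the event that the sum is at most $M$. Since $M$ is arbitrary, we may assume that the sum is bounded on every path.

Theorem 1 and dominated convergence now give $P_\mu(A)\le\gamma+\limsup_kP_{\mu^k}(A)$ for every $\gamma$. It remains to show that $P_{\mu^k}(A)=0$.

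Let $\nu$ agree with $\mu$ up to time $k$, move linearly from $\mu_k$ to zero during the next $J$ steps, and then stay at zero. By (G2), $P_\nu(A)=0$. Since $\nu^k=\mu^k$, Theorem 1 gives

$$P_{\mu^k}(A)\le\gamma+CG\sqrt{n/J}\,\log\big(n(k+J)/\gamma\big).$$

Let $J\to\infty$ and then $\gamma\to0$.

**(b)** Under any drift, (G1) gives $\mathbf E\|\nabla f(w_{t+1})-\nabla f(w_t)\|^2\le C\alpha_t^2$. By (a), every $Q$-null set in $\mathcal G_0$ is $P_f$-null.

Conversely, suppose that $A\in\mathcal G_0$ and $P_f(A)=0$. Let $\nu_t=\chi_t\nabla f(w_t)$, where $\chi_t$ is zero for $t\le J$, one for $t\ge2J$, and linear in between. By (G2), $P_\nu(A)=0$. Theorem 1 with $k=0$ gives

$$Q(A)\le\gamma+C\Big(\frac{\log^2(2nJ/\gamma)}J+\sum_{t>J}\alpha_{t-1}^2\log^2\frac{nt}\gamma\Big)^{1/2}.$$

Hence $Q(A)=0$.

An estimator consistent under two laws has a subsequence that converges almost surely under both. If the laws are equivalent, the two limits must coincide.

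**(c)** Let $\|H\|\le1$, and freeze the drift $Hw_t$ at time $T$. Then $\mathbf E\|\mu_t-\mu_{t-1}\|^2\le C\|H\|^2/t$ for $t\le T$. Theorem 1 with $k=0$ and $\gamma=1/4$ bounds the distance between the two laws of $(y_1,\dots,y_T)$ by $1/4+C\|H\|\log^{3/2}(4T)$. The test requires distance at least $1/2$. ∎

## C Proof of Theorem 2

From here on, constants may depend on all fixed data, but not on time or on the slope $\varepsilon$ used below. Let

$$S_k=\sum_{2^k\le t<2^{k+1}}\|\eta_t\|_\infty.$$

We first show that small regret forces small total step length. This needs an argument because $\eta_t$ is correlated with the noise in $m_t$, and a rule might try to time its steps so that the noise cancels.

**Lemma 3.** *For $M\ge1$, let $\Omega_M$ be the event that $\|\eta_t\|_\infty\le M/\sqrt t$ and $\sum_{q\le t}\|w_q-w^*\|^2\le MR(t)$ for all $t$. Then $S_k=O(k^4R(2^{k+1}))$ holds $P_f$-almost surely on $\Omega_M$.*

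*Proof.* Fix a coordinate $i$. In this proof, $\eta_t,m_t,s_t,y_t$ denote the $i$-th entries. Let $N=2^k$, with $k$ large.

**Step 1: intervals of unit step length.** Put $\tau_0=N$, and let $\tau_{r+1}$ be the first $t$ with $\sum_{\tau_r\le q<t}\eta_q\ge1$. Let $K$ be the largest index with $\tau_K\le2N$, and put $d_r=\tau_{r+1}-\tau_r$. On $\Omega_M$, the steps in each interval sum to at most 2, so

$$\sum_{N\le t<2N}\eta_t\le2K+1.$$

Call $r\le K-2$ *good* if $d_{r+1}\ge d_r/2$ and $d_r+d_{r+1}\le N/k^6$. Since $1\le d_r\le2^k$, the first condition holds at least once in every $k+1$ consecutive indices. The second fails at most $2k^6$ times. If $K'$ is the number of good indices, it follows that

$$K\le Ck(K'+k^6). \tag{8}$$

For good $r$, put $\theta_r=(k(d_r+d_{r+1}))^{-1/2}$. Let $j_r$ be the first $j\ge\tau_r$ with $y_j\in[\theta_r,2\theta_r]$.

**Step 2: flipping one sign.** For fixed $j$, change the sign of $s_j$ and keep all other increments, in all coordinates. This is an involution on finite paths that preserves Lebesgue measure. It also preserves all absolute increments, and hence all steps. Mark the transformed quantities with a tilde.

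Only coordinate $i$ of the gradients and iterates changes. The gradient changes by $-2s_j/(1-\beta_j)$ at time $j$, and by $-2s_j$ at every later time. Moreover,

$$\|\tilde w_q-w_q\|\le2y_j\sum_{j\le t<q}\eta_t, \tag{9}$$

with equality if neither path has been clipped in coordinate $i$ during these steps.

Regard $\zeta_q=g_q-\nabla f(w_q)$ as a function of the path, and put $\xi_q=\tilde\zeta_q-\zeta_q$. Then $\xi_q=0$ for $q<j$, and $\xi_q$ is $\mathcal F_{q-1}$-measurable for $q>j$. By smoothness,

$$\|\xi_q\|\le Cy_j\Big(1+\sum_{j\le t<q}\eta_t\Big). \tag{10}$$

Let $p$ be the density of the path up to time $t$ under $P_f$, and let $\tilde p$ be its value at the flipped path. Then

$$\log(\tilde p/p)=-\sum_{j\le q\le t}\Big(\langle\zeta_q,\xi_q\rangle+\tfrac12\|\xi_q\|^2\Big). \tag{11}$$

**Step 3: a typical event.** Let $Z$ be the event that all of the following hold.

1. For all $t\le3N$, we have $\|\zeta_t\|\le C\sqrt k$.
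2. For every flip time $j\le2N$ and every $t>j$,
$$\sum_{j<q\le t}\langle\zeta_q,\xi_q\rangle\le1+2k\sum_{j<q\le t}\|\xi_q\|^2.$$
3. For all integers $t\in[N,2N]$ and $1\le d\le N/k^6$, some $j\in[t,t+\sqrt N/(2M)]$ has $y_j\in[\theta,2\theta]$, where $\theta=(kd)^{-1/2}$.

We claim that $P_f(Z^c)=O(1/N)$. Item 1 follows from a Gaussian tail bound. For item 2, the maximal inequality for the exponential martingale with parameter $4k$ gives failure probability at most $e^{-4k}$ for each $j$.

For item 3, suppose that $|m_q|\le N$, as is the case under item 1. Choose $\ell=O(k)$ with $\beta^\ell N\le1$. Then $\mathbf E[|m_{q+\ell}|\mid\mathcal F_q]\le G+2$, so $|m_{q+\ell}|\le2G+4$ with conditional probability at least $1/2$. On that event, the next increment has conditional density at least $c$ on $[-2,2]$.

Thus each stretch of $\ell+1$ steps contains a suitable $j$ with conditional probability at least $c\theta\ge ck^{5/2}/\sqrt N$. The window contains at least $c\sqrt N/k$ disjoint stretches. The probability that item 1 holds and all these stretches fail is at most $\exp(-ck^{3/2})$. A union bound over $t$ and $d$ proves the claim.

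**Step 4: good indices cost regret.** Let $A_r$ be the event that

- $r$ is good;
- $\eta_q\le M/\sqrt N$ for $\tau_r\le q<\tau_{r+2}$;
- $j_r\le\tau_r+\sqrt N/(2M)$;
- $\sum_{q\le\tau_r}\|w_q-w^*\|^2\le MR(2N)$.

On $\Omega_M\cap Z$, the event $A_r$ holds for every good $r$. On $A_r$, we have $j_r<\tau_{r+1}$ and $\sum_{j_r\le q<\tau_{r+1}}\eta_q\ge1/2$. Define

$$X_r=\min\Big(1,\sum_{\tau_r<q\le\tau_{r+2}}\|w_q-w^*\|^2\Big).$$

Fix $j$ and $t$, and let $A=A_r\cap\{j_r=j,\ \tau_{r+2}=t\}$. This event is determined by the absolute increments before time $t$ and the path before time $j$. It is therefore invariant under the flip at $j$.

On $A$, we have $X_r+\tilde X_r\ge c/k$. This is clear if coordinate $i$ of either path reaches $\pm1$ during $(j,t]$, because $w^*$ is interior. Otherwise equality holds in (9), and the two paths are at least $\theta_r$ apart throughout $(\tau_{r+1},\tau_{r+2}]$. Their squared distances to $w^*$ then sum to at least $d_{r+1}\theta_r^2/2\ge1/(6k)$.

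On $A$, inequality (10) gives $\sum_{q\le t}\|\xi_q\|^2\le C/k$. Use item 1 for the term $q=j$ of (11), and item 2 for the remaining terms. This gives $\tilde p\ge cp$ on $A\cap Z$. Changing variables by the flip, we obtain

$$2\,\mathbf E[X_r\mathbf 1_A]=\int_A(X_rp+\tilde X_r\tilde p)\ge\frac ck\int_A\min(p,\tilde p)\ge\frac ckP_f(A\cap Z). \tag{12}$$

**Step 5: summation.** Each time belongs to at most two of the windows $(\tau_r,\tau_{r+2}]$. Applying the last condition of $A_r$ at the largest $r$ for which $A_r$ holds gives

$$\sum_rX_r\mathbf 1_{A_r}\le2MR(2N)+2.$$

Summing (12) over $j,t,r$ yields $\mathbf E[K'\mathbf 1_{\Omega_M\cap Z}]\le CkR(2N)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely on $\Omega_M$ we have $K'\le k^3R(2N)$ for all large $k$. By (8) and $R(2N)\ge ck^3$, it follows that $K=O(k^4R(2N))$. Summing over the coordinates proves the lemma. ∎

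We now prove Theorem 2.

**Step 1: transfer to pure noise.** By strong convexity and assumption 3, some $\Omega_M$ has positive probability. By Lemma 3, after enlarging $M$, the event

$$E=\big\{\|\eta_t\|_\infty\le M/\sqrt t\ \text{ for all }t,\quad S_k\le Mk^4R(2^{k+1})\ \text{ for all }k\ge1\big\}$$

has $P_f(E)>0$. Note that $E\in\mathcal G_0$. On $E$, assumption 2 gives, for $k\ge1$ and $T\ge2$,

$$\sum_{2^k\le t<2^{k+1}}\|\eta_t\|_\infty^2\le Ck^{-5},\qquad\sum_{t\le T}\|\eta_t\|_\infty\le S(T):=CR(2T)\log^5T. \tag{13}$$

By (G1) and smoothness, almost surely on $E$ the $k$-th dyadic block contributes $O(k^2\cdot k\cdot k^{-5})$ to the weighted sum in Corollary 1(a). That sum is therefore finite, and the corollary gives $Q(E)>0$. Write $Q(E)=6p_0$.

**Step 2: the noise moves the iterate very little.** Let $P_\varepsilon$ be the law for the linear objective with gradient $(\varepsilon,0,\dots,0)$, where $|\varepsilon|\le1$. From now on, $w_t,m_t,\eta_t$ denote first entries.

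Put $z_t=m_t-\varepsilon$. Under $P_\varepsilon$, this is a Gaussian Markov chain, independent of the other coordinates of the momentum. Its mean is $O(\beta^t)$, its variance is $\kappa^2+O(\beta^t)$, and its transition coefficients differ from those of (2) by $O(\beta^t)$. By Pinsker's inequality, the law of $(z_q)_{q\ge t}$ is within $Ce^{-ct}$ of that of the stationary chain (2) in TV.

For $2^k\le t<2^{k+1}$ and $\ell=\lceil C'k\rceil$, let

$$\hat z_t=\mathbf E_\varepsilon[z_t\mid\mathcal F_{t-\ell},y_1,\dots,y_t].$$

This is a function of $z_{t-\ell}$ and the later absolute increments of $z$ up to time $t$. Write $\mathbf E_\varepsilon|\hat z_t|=\mathbf E_\varepsilon[z_t\operatorname{sign}\hat z_t]$. Under the stationary law, Lemma 1 bounds the latter expectation by $Ce^{-c\ell}$. By Cauchy–Schwarz, changing the law costs at most $Ce^{-c(t-\ell)}$. So for a large constant $C'$ and all large $k$,

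$$\mathbf E_\varepsilon|\hat z_t|\le4^{-k}.$$

Let $\bar\eta_t=\eta_t$ as long as the steps up to time $t$ violate none of the constraints defining $E$, and let $\bar\eta_t=0$ from the first violation on. Then $\bar\eta_t$ is a function of $y_1,\dots,y_t$. It satisfies (13) on every path and equals $\eta_t$ on $E$.

Put $Y_t=\bar\eta_tz_t$. Then

$$\mathbf E_\varepsilon\big|\mathbf E_\varepsilon[Y_t\mid\mathcal F_{t-\ell}]\big|\le M4^{-k},\qquad\sum_{2^k\le t<2^{k+1}}\mathbf E_\varepsilon Y_t^2\le Ck^{-4},$$

where the second bound uses (13) and (G1).

Along each residue class modulo $\ell$, the variables $Y_t-\mathbf E_\varepsilon[Y_t\mid\mathcal F_{t-\ell}]$ are martingale differences. Doob's inequality in each class and Cauchy–Schwarz over the classes give

$$\mathbf E_\varepsilon\max_{2^k\le t<2^{k+1}}\Big|\sum_{q=2^k}^tY_q\Big|\le M2^{-k}+2\sqrt{C\ell k^{-4}}\le Ck^{-3/2}.$$

These bounds are summable. We can therefore fix a power of two $t_0$ such that, for all $|\varepsilon|\le1$,

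$$P_\varepsilon\Big(\sup_{t\ge t_0}\Big|\sum_{q=t_0}^tY_q\Big|>\frac18\Big)\le p_0. \tag{14}$$

**Step 3: transfer to a small slope.** One of the events $E\cap\{w_{t_0}\ge0\}$ and $E\cap\{w_{t_0}\le0\}$ has $Q$-probability at least $3p_0$. Suppose it is the first, and call it $E'$. The other case is the same with a negative slope. Note that $E'\in\mathcal G_{t_0}$.

Let $\nu$ be the drift that is zero up to time $t_0$ and equals $(\varepsilon,0,\dots,0)$ afterwards. By (G2) and Pinsker's inequality, $\mathrm{TV}(P_\varepsilon,P_\nu)\le|\varepsilon|\sqrt{t_0}$. Theorem 1, applied to $\nu$ with $k=t_0$ and $\gamma=p_0/2$, gives

$$|P_\nu(E')-Q(E')|\le p_0/2+C|\varepsilon|.$$

Hence $P_\varepsilon(E')\ge2p_0$ for all sufficiently small $\varepsilon$.

**Step 4: the regret.** For large $T$, take $\varepsilon=1/(4S(T))$. With probability at least $p_0$, the event $E'$ holds and the event in (14) does not. In that case, for all $t_0\le t'\le t\le T$,

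$$\sum_{t'\le q<t}\eta_qm_q\le\varepsilon S(T)+\frac14=\frac12.$$

Given $t\in[t_0,T]$, let $t'$ be the last time in $[t_0,t]$ with $w_{t'}\ge0$. No clipping at $+1$ occurs between $t'$ and $t$, and clipping at $-1$ only increases the iterate. Hence $w_t\ge-1/2$.

Each of these steps has regret $\varepsilon(w_t+1)\ge\varepsilon/2$, and regret is nonnegative on every path. Therefore

$$\mathrm{Lin}_T\ge\frac{p_0(T-t_0)}{8S(T)},$$

which proves the theorem. ∎

## D Proof of Corollary 2

**(a)** If the conclusion fails with positive probability, Theorem 2 applies with $R(T)=\sqrt T/\log^9T$ for large $T$. It gives $\mathrm{Lin}_T=\Omega(\sqrt T\log^4T)$, a contradiction.

**(b)** Regret is nondecreasing in $T$. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ therefore give $\mathrm{Reg}_T(f)=O(T^a\log^3T)$ almost surely. Theorem 2 then gives $\mathrm{Lin}_T=\Omega(T^{1-a}/\log^8T)$. ∎

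## E Proof of Proposition 1

We handle momentum by the summation by parts used by Alacaoglu et al. [1]. We have

$$g_t=m_t+\frac{\beta_t}{1-\beta_t}(m_t-m_{t-1}),\qquad\frac{\beta_t}{1-\beta_t}=\frac\beta{1-\beta}+O(\beta^t).$$

Let the steps be positive scalars, and let $u\in\mathcal W$. Apply the usual projection inequality to $\langle m_t,w_t-u\rangle$. Sum the remaining term by parts, using $\|w_{t+1}-w_t\|\le\eta_t\|m_t\|$. For every $t'\le T$, this gives the pathwise bound

$$\sum_{t=t'}^T\langle g_t,w_t-u\rangle\le\sum_{t=t'}^T\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta_t}+C\sum_{t=t'}^T\eta_t\|m_t\|^2+C\max_{t\le T}\|m_t\|. \tag{15}$$

**(a)** Take $t'=1$. By (G1), the last two terms of (15) have expectation $O(T^a)$. The first sum on the right is $O(1/\eta_T)$, so $\mathrm{Lin}_T=O(T^{1-a})$.

If $f$ is $\lambda$-strongly convex and $u=w^*$, the expected left side is at least

$$\mathbf E\,\mathrm{Reg}_T(f)+\frac\lambda2\sum_{t\le T}\mathbf E\|w_t-w^*\|^2.$$

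The first sum on the right is at most $C+\frac12\sum_{t=2}^T(\eta_t^{-1}-\eta_{t-1}^{-1})\|w_t-w^*\|^2$. Its coefficients tend to zero, so it is absorbed by the left side up to a constant.

**(b)** The signed differences determine the gradients. Let $\tau$ be the first $t$ with

$$\Big\|\sum_{q\le t}g_q\Big\|>Kt^{1/2+a}.$$

Use $\eta_t=t^{a/2-1}$ for $t\le\tau$, and $\eta_t=t^{-1/2}$ afterwards.

Consider the run on $f$ that never switches. By (a) and the Borel–Cantelli lemma, its regret is $O(T^a)$ almost surely. Smoothness, strong convexity and Cauchy–Schwarz then give $\|\sum_{q\le t}\nabla f(w_q)\|=O(t^{(1+a)/2})$. The noise sum is $O(t^{1/2+a})$ almost surely. So for large $K$, we have $\tau=\infty$ with probability at least $0.99$.

On a linear objective with gradient $v$, the regret up to time $\min(\tau,T)$ is at most $2\sqrt n\,\|v\|\min(\tau,T)$. By Wald's identity,

$$\|v\|\,\mathbf E\min(\tau,T)=\Big\|\mathbf E\sum_{q\le\min(\tau,T)}g_q\Big\|\le KT^{1/2+a}+\mathbf E\max_{t\le T}\|g_t\|=O(T^{1/2+a}).$$

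By (15) with $t'=\tau+1$, the expected regret after time $\tau$ is $O(\sqrt T)$.

**(c)** Write $m_t=z_t+Hx_t$, where $z_t$ and $x_t$ are the moving averages of $\zeta_t$ and $w_t$. With $\Delta$ denoting the backward difference,

$$y_t^2-\mathbf E_Qy_t^2=\big((\Delta z_t)^2-\mathbf E(\Delta z_t)^2\big)+2H\Delta z_t\Delta x_t+H^2(\Delta x_t)^2.$$

The Gaussian sequence $z_t$ has exponentially decaying covariances. The first term therefore contributes a centered variable of variance $O(1/\log T)$ to the statistic. This settles the case $H=0$.

Let $H>0$. Write $o_t$ for any sequence of random variables whose $L^2$ norms tend to zero in Cesàro mean. By (a), $\sum_{t\le T}\mathbf Ew_t^2=O(\sqrt T)$. Together with (G1), this gives

$$\big|\sqrt t\,\Delta w_{t+1}+z_t\big|\le H|x_t|+|m_t|\mathbf 1_{|w_{t+1}|=1}=o_t.$$

Also, $\Delta x_t=(1-\beta)\sum_{j=0}^{t-2}\beta^j\Delta w_{t-j}+O(t\beta^{t-1})$ for $t\ge2$. Hence

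$$\sqrt t\,\Delta x_t=-(1-\beta)\sum_{j=0}^{t-2}\beta^jz_{t-1-j}+o_t,\qquad\mathbf E(\Delta x_t)^2=O(1/t).$$

The third term thus contributes $O(1/\log T)$ in expectation.

The second term contributes an average with weights $1/(t\log T)$. Its $o_t$ part tends to zero in $L^1$, because Cesàro convergence implies convergence of logarithmic averages. What remains is an average of products of jointly Gaussian variables with exponentially decaying covariances. It converges in probability to the limit of its means,

$$-2H(1-\beta)\sum_{j\ge0}\beta^j\kappa^2(\beta^{j+1}-\beta^j)=2H\kappa^4.$$

Since $\kappa^2=(1-\beta)/(1+\beta)$, this is the stated limit. ∎
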